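# Regret-To-Confidence for Data Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm with log-regret $B$ yields a confidence set consisting of all parameters whose log-likelihood is within $B+\log\frac1\delta$ of the maximum. This set can be computed without knowing how the data were collected. We ask whether it remains valid when the data are missing at random, the standard condition under which likelihood inference ignores the sampling mechanism. It does not. If at most $n$ outcomes are revealed, a threshold of order $n^{1/3}B^{2/3}$ can be necessary, already in sparse logistic regression. Up to a factor $(\log n)^{2/3}$, this threshold is also sufficient for every model with boundedly many outcome distributions per covariate and probabilities bounded away from zero. The same rate is the worst-case squared Hellinger radius of the best confidence set of any form.

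## 1 Introduction

A learner often does not know why some outcomes were recorded and others were not. Likelihood methods are attractive in this situation, because the sampling mechanism drops out of the likelihood whenever the data are *missing at random* (Rubin, 1976). We call such a mechanism an *ignorable design*.

Sequential designs, which choose each covariate based on earlier outcomes, are ignorable. The converse is false (Robins and Gill, 1997). For a standard example, place three binary outcomes on a circle. Reveal all three if they agree, and otherwise reveal the unique consecutive pair that reads $(0,1)$. The selection depends only on revealed values. Yet each outcome is sometimes missing, so none can have been observed first.

Kirschner, Krause, Meziu and Mutný (2025) study confidence sets $\{\theta: L(\theta)\le\beta(\delta)\}$ under sequential designs, where $L$ is the negative log-likelihood. Two of their confidence coefficients are

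$$
\log\frac1\delta-\log\int e^{-L(\nu)}\,d\mu_0(\nu)
\qquad\text{and}\qquad
\log\frac1\delta+\min_\nu L(\nu)+B .
$$

The first mixes over a prior $\mu_0$. The second, the *regret-to-confidence* conversion, requires only that some online algorithm has log-regret at most $B$. Neither refers to the order of the observations, so both make sense under any ignorable design, and the first is easily seen to remain valid. We ask what happens to the second. For finite-valued models, and up to logarithms, the answer is the following.

> *When at most $n$ outcomes are revealed and the rest are missing at random, a regret bound $B$ yields the confidence threshold $n^{1/3}B^{2/3}$, and in general nothing smaller.*

In particular, logarithmic regret is compatible with a polynomial threshold.

**Related Work.** Mixture confidence sequences go back to Robbins (1970), and conversions from regret bounds to Abbasi-Yadkori et al. (2012). The conversion studied here was obtained independently by Kirschner et al. (2025) and Clerico et al. (2025). All of these arguments use a filtration, which an ignorable design need not provide. Recent theory for non-monotone missingness, such as Chérief-Abdellatif and Näf (2026), concerns asymptotics over many incomplete records. We are not aware of an earlier regret-to-confidence conversion, or lower bound for one, under ignorable designs. Appendix A credits the techniques we borrow.

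**Contributions.** Our main results are a conversion that is valid under ignorable designs (Theorem 3) and a nearly matching lower bound for all confidence sets (Theorem 4 and Corollary 5). The upper bound mixes the likelihood over *signed* priors. The lower bound constructs a design under which pure noise looks like an ordinary experiment with a strong effect. Our upper bound does not cover models with a continuum of outcome distributions at a single covariate.

## 2 Confidence Estimation under Ignorable Designs

**Setting.** There is a pool of units $i=1,\dots,N$ with known covariates, where $N$ is finite but arbitrarily large. Each unit has one outcome in a finite set $\mathcal Y$. The outcomes $y_i\sim p_{\theta^*}(\cdot|i)$ are independent, and $\theta^*\in\Theta$ is unknown.

A *cylinder* in a product space is the set of vectors with prescribed values on a set $A$ of coordinates. Its *size* is $|A|$. The learner receives a cylinder $D\subset\mathcal Y^N$ containing $y$, which we call the *record*. We write

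$$
p_\theta(D)=\prod_{i\in A}p_\theta(y_i|i),\qquad L_D(\theta)=-\log p_\theta(D),
$$

and measure distances on the revealed units by

$$
H_D^2(\theta,\nu)=\sum_{i\in A}\sum_{z\in\mathcal Y}\Big(\sqrt{p_\theta(z|i)}-\sqrt{p_\nu(z|i)}\Big)^2 .
$$

An *ignorable design of size $n$* assigns weights $w(D)\ge0$ to the cylinders of size at most $n$, such that

$$
\sum_{D\ni y}w(D)=1\qquad\text{for all }y\in\mathcal Y^N. \tag{1}
$$

Given $y$, it reveals $D\ni y$ with probability $w(D)$. The record $D$ therefore has probability $w(D)p_{\theta^*}(D)$. Every sequential design with at most $n$ observations has this form, once the order is forgotten.

**Confidence Sets and Regret.** Fix $\delta\in(0,1)$. A confidence set $C(D)\subset\Theta$ is *valid at size $n$* if $\mathbb P[\theta^*\notin C(D)]\le\delta$ for every $\theta^*$ and every ignorable design of size $n$.

An online algorithm is shown distinct units $i_1,i_2,\dots$, and predicts each outcome with a distribution $\hat p_s$ before seeing it. If $D_m$ is the record after $m$ steps, its log-regret is

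$$
\Lambda_m=-\sum_{s=1}^m\log\hat p_s(y_{i_s})-\min_\theta L_{D_m}(\theta).
$$

Regret bounds are required to hold for all sequences of distinct units and all outcomes.

### 2.1 Signed Prior Mixing

Let $Q$ be a signed measure on $\mathcal Y^N$ with total mass one. Integrating (1) gives

$$
\sum_D w(D)\,Q(D)=1. \tag{2}
$$

This identity takes the place of the martingale property. To derive a tail bound from it, we only need its summands to be non-negative. We therefore call a signed measure on a finite product space an *$n$-local prior* if it has total mass one and is non-negative on all cylinders of size at most $n$.

**Theorem 1 (Signed Prior Mixing).** *A confidence set $C$ is valid at size $n$ if and only if for every $\theta$ there is an $n$-local prior $Q_\theta$ on $\mathcal Y^N$ such that, for all records of size at most $n$,*

$$
\theta\notin C(D)\quad\Longrightarrow\quad p_\theta(D)\le\delta\,Q_\theta(D).
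$$

*Proof.* If $Q_\theta$ exists, the probability under $\theta$ of excluding $\theta$ is at most $\delta\sum_Dw(D)Q_\theta(D)=\delta$.

Conversely, maximizing this probability over $w\ge0$ subject to (1) is a feasible linear program with value at most $\delta$. By duality, there is a signed measure $\sigma$ with total mass at most $\delta$ such that $\sigma(D)\ge p_\theta(D)\mathbf 1\{\theta\notin C(D)\}$ for all $D$ of size at most $n$. Add non-negative mass until the total is $\delta$, and divide by $\delta$. ∎

The choice $Q_\theta=\int p_\nu\,d\mu_0(\nu)$ shows that prior likelihood mixing is valid at every size, and so is any relaxation of it, such as the evidence lower bound. To convert regret into confidence, we need to turn an online algorithm into a local prior.

### 2.2 Local Priors from the Littlestone Dimension

We first do this without noise. Let $\mathcal L=\mathcal L_1\times\dots\times\mathcal L_N$, where each $\mathcal L_i$ is a set of at most $\kappa$ *labels*.

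In a *tree*, each inner node names a unit and has two outgoing edges, which carry different labels of that unit. Each leaf carries a vector of $\mathcal L$ that agrees with the labels on its path. It follows that no unit occurs twice on a path, and that different leaves carry different vectors. The *Littlestone dimension* of $F\subset\mathcal L$ is the largest $d$ such that some tree has all its leaves in $F$ and at depth at least $d$ (Littlestone, 1988; Daniely et al., 2015).

**Lemma 2 (Local Priors).** *If a non-empty $F\subset\mathcal L$ has Littlestone dimension $d$, there is an $n$-local prior $q$ on $\mathcal L$ such that*

$$
q(c)\ge(8\kappa n^2)^{-\min\{d,n\}}
$$

*for every cylinder $c$ of size at most $n$ that meets $F$.*

*Proof.* For $d=0$ use a point mass, and for $d\ge n$ use the uniform distribution. Assume $1\le d<n$.

*Step 1: Ranks.* Given a rank function $\rho:\mathcal L\to\{-\infty,0,1,\dots\}$, define the value of a tree as the minimum over its leaves of depth plus rank. Let $\lambda(c)$ be the largest value of a tree with all leaves in $c$.

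The function equal to $0$ on $F$ and $-\infty$ elsewhere gives $\lambda(\mathcal L)=d$. Among the finitely many rank functions above it with $\lambda(\mathcal L)=d$, fix a pointwise maximal one, and let $G=\{g:\rho(g)\ge0\}\supset F$.

The function $\lambda$ is monotone, $\lambda(\{g\})=\rho(g)$, and $\lambda(c)=-\infty$ exactly when $c$ misses $G$. If cylinders $c_1,c_2\subset c$ prescribe different labels to some unit, joining their trees at a new root shows that

$$
\lambda(c)\ge1+\min\{\lambda(c_1),\lambda(c_2)\}. \tag{3}
$$

*Step 2: Small cylinders.* We claim that whenever $0\le j\le d+1$ and $\rho(g)<j$, there is a cylinder $b\ni g$ of size at most $d+1$ with $\lambda(b)<j$.

Raise the rank of $g$ to $j$. By maximality, some tree now has value at least $d+1$. It must have $g$ as a leaf, at depth at least $d+1-j$. Let $b$ be the cylinder given by the first $d+1-j$ edges on the path to this leaf. If $\lambda(b)\ge j$ under the original ranks, we can replace the subtree below these edges by a tree in $b$ of value at least $j$. The resulting tree has value at least $d+1$ under the original ranks, a contradiction.

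*Step 3: The measure.* For $g\in G$, apply Step 2 with $j=\rho(g)+1$ to obtain a cylinder $b_g\ni g$ with $\lambda(b_g)=\rho(g)$. By (3), all other vectors in $b_g$ have smaller rank than $g$. Set $Z=4\kappa n^2$. The linear system

$$
q(b_g)=Z^{\rho(g)},\qquad g\in G,
$$

is thus triangular with unit diagonal, and defines a signed measure $q$ supported on $G$.

*Step 4: Positivity.* Cylinders that miss $G$ have measure zero. We show by induction on $j=0,\dots,d$ that

$$
1\le q(c)\le2Z^j\quad\text{if }\lambda(c)=j\text{ and }c\text{ has size at most }n+(d-j)(d+1). \tag{4}
$$

If $j=0$, then $c$ contains exactly one element of $G$. This element has rank zero and hence mass one.

Let $j\ge1$. By (3), each unit has at most one label whose prescription within $c$ keeps the value of $\lambda$ at $j$. Choose $h\in c$ that takes this label wherever it exists. Then every cylinder inside $c$ that excludes $h$ has $\lambda<j$. If $\rho(h)<j$, take $b\ni h$ from Step 2 with $\lambda(b)<j$. Otherwise $\rho(h)=j$, and we take $b=b_h$.

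Split each of $c\setminus b$ and $b\setminus c$ into disjoint cylinders, according to the first violated coordinate and its label. These pieces, and $c\cap b$, have size at most

$$
n+(d-j+1)(d+1)\le n^2,
$$

and there are at most $\kappa n^2$ of them in total.

- If $\rho(h)<j$, then $c\cap b$ and the pieces of $c\setminus b$ all have $\lambda<j$. They partition $c$, and at least one meets $G$. By induction, $1\le q(c)\le2\kappa n^2Z^{j-1}\le 2Z^j$.
- If $\rho(h)=j$, then the pieces of $b\setminus c$ also have $\lambda<j$, by (3) applied inside $b$ with $c_1=\{h\}$. Since $q(c)=q(b)+q(c\setminus b)-q(b\setminus c)$, induction gives $|q(c)-Z^j|\le2\kappa n^2Z^{j-1}=Z^j/2$.

This proves (4). Dividing $q$ by $q(\mathcal L)\in[1,2Z^d]$ completes the proof. ∎

### 2.3 Regret-To-Confidence

We now apply Lemma 2 to the likelihood at a sequence of resolutions.

**Assumption 1 (Finite-Valued Model).** *For each unit $i$, the family $\{p_\theta(\cdot|i):\theta\in\Theta\}$ contains at most $\kappa$ distributions, and all their probabilities are at least $p_0>0$.*

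The distributions may differ between units and may be arbitrarily close to each other. For example, any class of binary classifiers observed through label noise bounded away from zero and one satisfies the assumption with $\kappa=2$.

**Theorem 3 (Regret-To-Confidence under Ignorable Designs).** *Let Assumption 1 hold, and suppose some online algorithm has $\Lambda_m\le B$ for all $m\le n$, where $B>0$. Define*

$$
R=12\,n^{1/3}\Big(\frac{\kappa B\log(8\kappa n^2)}{p_0}\Big)^{2/3},\qquad
C(D)=\Big\{\theta:L_D(\theta)\le\log\frac1\delta+\min_\nu L_D(\nu)+R\Big\}.
$$

*Then $C$ is valid at size $n$. Moreover, under every ignorable design of size $n$, with probability at least $1-\delta$,*

$$
\sup_{\theta\in C(D)}H_D^2(\theta,\theta^*)\le3R+3\log\frac1\delta .
$$

*Proof.* Write $\ell=\log(8\kappa n^2)$ and $\alpha=\big(B\ell p_0^2/(n\kappa^2)\big)^{1/3}$, so that

$$
\frac R2=\frac{6B\ell}{\alpha}=6n\Big(\frac{\kappa\alpha}{p_0}\Big)^2 .
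$$

We construct an $n$-local prior $Q$ on $\mathcal Y^N$ such that

$$
Q(D)\ge e^{-R}p_\theta(D)\qquad\text{for all }\theta\text{ and all }D\text{ of size at most }n. \tag{5}
$$

Validity then follows from Theorem 1. If $\alpha>1$, then $R\ge n/p_0\ge n\log|\mathcal Y|$ and the uniform distribution satisfies (5). Assume $\alpha\le1$, and let $\alpha_s=2^{-s}\alpha$.

*Step 1: Labels.* For each unit $i$ and outcome $z$, sort the at most $\kappa$ numbers $p_\theta(z|i)$, and cut the list at every gap larger than $\alpha_s$. The *$s$-label* of $\theta$ at $i$ records, for each $z$, the piece containing $p_\theta(z|i)$.

There are at most $\kappa$ such labels per unit, and the $s$-label determines the $(s-1)$-label. Two distributions with the same $s$-label differ by at most $\kappa\alpha_s$ at every outcome. Fix $S$ so large that the $S$-labels determine the distributions.

*Step 2: Regret bounds the dimension.* Let $d_s$ be the Littlestone dimension of the set of $s$-label vectors. Take a tree with all leaves in this set and at depth $j=\min\{d_s,n\}$, and choose a parameter for each leaf.

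At each node, with unit $i$, there are an outcome $z$ and a number $u$ such that $p_\theta(z|i)\ge u+\alpha_s$ under one edge label and $p_\theta(z|i)\le u$ under the other. Consider the sequential design that observes $y_i$, follows the first edge if $y_i=z$, and follows the second edge otherwise. Give these edges the weights $u+\alpha_s$ and $1-u$.

The probability of reaching a leaf under its own parameter is at least the product of the weights on its path. These products sum to $(1+\alpha_s)^j$. By the regret bound, the same probability is at most $e^B$ times the probability of reaching that leaf when outcomes are drawn from the algorithm's predictions. Summing over leaves gives $(1+\alpha_s)^j\le e^B$, and hence $j\le2B/\alpha_s$.

Lemma 2 now provides an $n$-local prior $q_s$ on $s$-label vectors. It gives mass at least $e^{-K_s}$ to every realized label pattern on at most $n$ units, where $K_s=2^{s+1}B\ell/\alpha$.

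*Step 3: Chaining.* For each unit and $s$-label, fix one model distribution with that label. Write $p^s_\theta(\cdot|i)$ for the one assigned to $\theta$. For $1\le s\le S$, let $\Delta^s_\theta(z|i)$ be

$$
\log\frac{p^s_\theta(z|i)}{p^{s-1}_\theta(z|i)}
$$

minus its mean under $z\sim p^0_\theta(\cdot|i)$, and set $\Delta^0_\theta=0$. Choose weights $\eta_s=3^{-s}$ for $s\ge1$ and $\eta_0=1-\sum_{s=1}^S\eta_s$, and define

$$
u^s_\theta(z|i)=p^0_\theta(z|i)\exp\big(\Delta^s_\theta(z|i)/\eta_s\big).
$$

The subtracted means sum to $-\mathrm{KL}\big(p^0_\theta(\cdot|i)\,\|\,p_\theta(\cdot|i)\big)\le0$. Therefore

$$
p_\theta(z|i)\le\prod_{s=0}^Su^s_\theta(z|i)^{\eta_s}. \tag{6}
$$

For $s\ge1$, the distributions $p^s_\theta(\cdot|i)$ and $p^{s-1}_\theta(\cdot|i)$ share their $(s-1)$-label. Hence $\Delta^s_\theta(\cdot|i)$ ranges over an interval of length at most $2\kappa\alpha_{s-1}/p_0$, and Hoeffding's lemma gives

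$$
\log\sum_zu^s_\theta(z|i)\le v_s:=\frac{2\,(\kappa\alpha/p_0)^2}{4^s\eta_s^2}.
$$

For $s=0$ the left side vanishes, and we set $v_0=0$.

The function $u^s_\theta(\cdot|i)$ depends on $\theta$ only through its $s$-label at $i$. After normalization, these functions associate a product distribution on $\mathcal Y^N$ with every vector of $s$-labels. Let $Q_s$ be the mixture of these distributions under $q_s$.

If $D$ has size at most $n$, then $Q_s(D)$ is a sum of non-negative terms, one for each label pattern on the revealed set $A$. Thus $Q_s$ is an $n$-local prior. Keeping only the pattern of $\theta$ gives

$$
Q_s(D)\ge e^{-K_s-nv_s}\prod_{i\in A}u^s_\theta(y_i|i).
$$

Set $Q=\sum_s\eta_sQ_s$. The inequality of arithmetic and geometric means and (6) yield (5), because

$$
\sum_s\eta_sK_s\le\frac{2B\ell}{\alpha}\sum_{s\ge0}\Big(\frac23\Big)^s=\frac R2,
\qquad
\sum_s\eta_snv_s\le2n\Big(\frac{\kappa\alpha}{p_0}\Big)^2\sum_{s\ge1}\Big(\frac34\Big)^s=\frac R2 .
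$$

*Step 4: The radius.* Define the tempered model

$$
\tilde p_\theta(z|i)=\frac{\sqrt{p_\theta(z|i)\,p_{\theta^*}(z|i)}}{a_i(\theta)},
$$

where $a_i(\theta)$ is the normalizing constant. Keep the labels and the priors $q_s$, and temper the representatives in the same way. This halves the range of every log-ratio in Step 3, so (5) also holds for $\tilde p_\theta$, with another $n$-local prior $\tilde Q$. (For $\alpha>1$, take $\tilde Q$ uniform.)

By (2), we have $\tilde Q(D)\le p_{\theta^*}(D)/\delta$ with probability at least $1-\delta$. On this event, every $\theta$ satisfies

$$
H_D^2(\theta,\theta^*)=2\sum_{i\in A}\big(1-a_i(\theta)\big)\le-2\sum_{i\in A}\log a_i(\theta)\le2R+2\log\frac1\delta+L_D(\theta)-L_D(\theta^*).
$$

For $\theta\in C(D)$, the last difference is at most $R+\log\frac1\delta$. ∎

As in the sequential conversion, the learner only needs the maximum likelihood value and the number $B$. Neither the online algorithm nor the signed prior has to be computed.

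**Small Probabilities.** If the lower bound $p_0$ is dropped, one scale $\alpha\le1$ still gives a conversion. In Step 3, use the pointwise maximum of the distributions sharing a label, which has total mass at most $1+|\mathcal Y|\kappa\alpha$. Then (5) holds with $2B\ell/\alpha+n|\mathcal Y|\kappa\alpha$ in place of $R$. Optimizing over $\alpha$, and using the uniform distribution if the optimum exceeds one, gives the valid threshold $\sqrt{8|\mathcal Y|\kappa nB\ell}$.

## 3 Lower Bounds and Consequences

### 3.1 Sparse Logistic Regression

Let $\mathcal Y=\{\pm1\}$, and let unit $i$ have the standard basis vector $e_i\in\mathbb R^N$ as its covariate. Given vectors $v_1,\dots,v_M\in\{0,\pm1\}^N$ with supports $A_j$ of size $n$, consider logistic regression over

$$
\Theta=\{0,\theta_1,\dots,\theta_M\},\qquad\theta_j=v_j\log\frac{1+\varepsilon}{1-\varepsilon}.
$$

Then $p_{\theta_j}(z|i)=(1+\varepsilon v_{j,i}z)/2$. For $0<\varepsilon\le\frac12$, Assumption 1 holds with $\kappa=3$ and $p_0=\frac14$.

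In the *reference experiment*, an index $j$ is drawn uniformly, the outcomes are generated under $\theta_j$, and the units in $A_j$ are revealed. We show that an ignorable design can imitate this experiment under $\theta^*=0$, even though the regret is small.

**Theorem 4 (Imitating an Experiment).** *Let $0<\varepsilon\le\frac12$ and $n\varepsilon^2\ge1$. There are $N$, $M$ and $v_1,\dots,v_M$ with the following properties.*

1. *An online algorithm that predicts with mixing distributions over $\Theta$ has $\Lambda_m\le2\log(m+2)+80n\varepsilon^3$ for all $m$.*
2. *There is an ignorable design of size $n$ whose record under $\theta^*=0$ is within total variation distance $2e^{-2n\varepsilon^2}$ of the record of the reference experiment.*

*Proof.* Set

$$
k=\lceil4n\varepsilon^2\rceil\le5n\varepsilon^2,\qquad N=16^n,\qquad M=N^{6k},\qquad r=16k.
$$

Draw the $v_j$ independently, with uniformly random supports and signs.

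*Step 1: A low-degree density.* Under $\theta_j$, the vector $\xi=(v_{j,i}y_i)_{i\in A_j}$ has density $f^2$ relative to the uniform distribution on $\{\pm1\}^n$, where

$$
f(\xi)=\prod_{i}\sqrt{1+\varepsilon\xi_i}=\prod_i(a+b\xi_i),\qquad a^2+b^2=1,\qquad b^2=\frac{1-\sqrt{1-\varepsilon^2}}2\in\Big[\frac{\varepsilon^2}4,\frac{\varepsilon^2}2\Big].
$$

Let $f_k$ consist of the monomials of $f$ of degree at most $k$. The monomials are orthonormal under the uniform distribution, so

$$
\tau:=\mathbb E(f-f_k)^2=\mathbb P[\mathrm{Bin}(n,b^2)>k]\le\Big(\frac{enb^2}k\Big)^k\le\Big(\frac e8\Big)^k\le e^{-k}.
$$

The function $\psi=f_k^2/(1-\tau)$ is a symmetric probability density of degree at most $2k$. In particular, its multilinear coefficients have absolute value at most one. Its Hellinger affinity with $f^2$ is at least $\mathbb E[f_kf]/\sqrt{1-\tau}=\sqrt{1-\tau}$. The total variation distance between $\psi$ and $f^2$ is therefore at most $\sqrt\tau\le e^{-2n\varepsilon^2}$.

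*Step 2: Choosing the vectors.* Let $\psi_j(y)=\psi\big((v_{j,i}y_i)_{i\in A_j}\big)$ and $y^U=\prod_{i\in U}y_i$, and expand

$$
\frac1M\sum_{j=1}^M\psi_j(y)=1+\sum_{1\le|U|\le2k}c_U\,y^U. \tag{7}
$$

Each $c_U$ is an average of $M$ independent centered variables in $[-1,1]$. There are at most $N^{2k}$ coefficients, so $\gamma=\sum_U|c_U|$ has mean at most $N^{2k}M^{-1/2}\le1/N$. Hence $\gamma\le2/N$ with probability at least $\frac12$.

We also require that

$$
\#\{j:|A_j\cap T|\ge r\}\le|T|\qquad\text{for all sets }T\text{ of at most }2^n\text{ units}. \tag{8}
$$

For a fixed $T$ of size $t$ with $1\le t\le2^n$, each $j$ is counted with probability at most $(nt/N)^r\le N^{-8k}$. At least $t$ indices are counted with probability at most $(MN^{-8k})^t\le N^{-2t}$. By a union bound over $T$, property (8) fails with probability at most $\sum_{t\ge1}N^{-t}\le\frac1{15}$. Fix vectors that satisfy both (8) and $\gamma\le2/N$.

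*Step 3: The design.* Given $y$, reveal

$$
A_j\ \text{ with probability }\ \frac{\psi_j(y)}{M(1+\gamma)},
\qquad
U\ \text{ with probability }\ \frac{|c_U|-c_Uy^U}{1+\gamma}.
$$

These probabilities are non-negative and depend only on the revealed outcomes. By (7), they sum to one for every $y$. If $c_U\ne0$, then $U$ lies in some $A_j$, so the design has size $n$.

Under $\theta^*=0$, an option of the first kind is used with probability $1/(1+\gamma)$. Conditionally on this, $j$ is uniform and $\xi$ has density $\psi$. The distance to the reference experiment is thus at most $\gamma+\sqrt\tau\le2e^{-2n\varepsilon^2}$.

*Step 4: The online algorithm.* Say that $\theta_j$ *wakes up* once $r$ units of $A_j$ have been observed, and order simultaneous wake-ups by index. Expert $0$ always predicts with the parameter $0$. For $t\ge1$, expert $t$ predicts with $0$ until the $t$-th parameter wakes up, and with that parameter afterwards.

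Run Bayes' rule over the experts with prior weights $1/((t+1)(t+2))$. The resulting predictions are mixtures over $\Theta$, and their cumulative log loss exceeds that of expert $t$ by at most $\log((t+1)(t+2))$.

Suppose $m\le2^n$. By (8), at most $m$ parameters are awake. Compare $\theta_j$ with its own expert if it is awake, and with expert $0$ otherwise. Their predictions differ in at most $r$ rounds, and in each of these $\theta_j$ gains at most $\log(1+\varepsilon)\le\varepsilon$. Hence

$$
\Lambda_m\le2\log(m+2)+r\varepsilon\le 2\log(m+2)+80n\varepsilon^3 .
$$

If $m>2^n$, comparison with expert $0$ gives $\Lambda_m\le\log2+n\log(1+\varepsilon)\le\log(2m)\le2\log(m+2)$. ∎

The exponent $\frac13$ has a simple origin. Imitating a log-likelihood ratio of order $n\varepsilon^2$ requires a polynomial of degree about $n\varepsilon^2$. The online algorithm pays only $\varepsilon$ per degree, so its regret is of order $n\varepsilon^3$.

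### 3.2 The Price of Ignorability

**Corollary 5 (Sharpness).** *Let $4\log(n+2)\le B\le n$, and suppose $W=n^{1/3}B^{2/3}\ge30$. There is a logistic model with $\kappa=3$, $p_0=\frac14$ and $\Lambda_m\le B$ for all $m\le n$, for which the following hold.*

1. *Under $\theta^*=0$ and some ignorable design of size $n$,*
$$
\mathbb P\Big[L_D(\theta^*)-\min_\nu L_D(\nu)>\frac W{240}\Big]\ge1-3e^{-W/480}.
$$
2. *For every confidence set $C$ that is valid at size $n$, there are a parameter $\theta^*$ and a fixed set of $n$ revealed units such that*
$$
\mathbb P\Big[\sup_{\theta\in C(D)}H_D^2(\theta,\theta^*)\ge\frac W{120}\Big]\ge1-\delta-2e^{-W/15}.
$$

*Proof.* Apply Theorem 4 with $\varepsilon=(B/(160n))^{1/3}$. Then $n\varepsilon^2\ge W/30$, and $\Lambda_m\le B$ for $m\le n$.

In the reference experiment, $\exp\big((L_D(\theta_j)-L_D(0))/2\big)$ has mean $a^n=(1-b^2)^{n/2}\le e^{-n\varepsilon^2/8}$. Markov's inequality gives

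$$
\mathbb P\big[L_D(0)-L_D(\theta_j)\le n\varepsilon^2/8\big]\le e^{-n\varepsilon^2/16}. \tag{9}
$$

Since $\min_\nu L_D(\nu)\le L_D(\theta_j)$, the total variation bound yields the first claim.

A valid set contains $0$ with probability at least $1-\delta$ under the design of Theorem 4. It therefore contains $0$ with probability at least $1-\delta-2e^{-2n\varepsilon^2}$ in the reference experiment, and also conditionally on some index $j$. Take $\theta^*=\theta_j$ and reveal $A_j$. Then

$$
H_D^2(0,\theta_j)=2n(1-a)\ge nb^2\ge n\varepsilon^2/4\ge W/120 . \qquad ∎
$$

For fixed $\kappa\ge3$, $p_0\le\frac14$ and $\delta\le\frac14$, Theorem 3 and Corollary 5 determine both the worst-case threshold and the worst-case squared radius up to a factor of order $(\log n)^{2/3}$. The second claim shows that a learner who insists on validity under ignorable designs pays this price even when the actual design is fixed.

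**Logarithmic Regret.** For large $n$, take $\varepsilon=n^{-1/3}/5$. The regret is then at most $2\log(m+2)+1$ at every horizon $m$. Nevertheless, under an ignorable design, the log-likelihood of the true parameter is more than $n^{1/3}/200$ below the maximum with probability tending to one. For fixed $\delta$, the coverage of the sequential conversion tends to zero, even if its regret bound is evaluated at a horizon polynomial in $n$.

**Repeated Covariates.** Our regret bounds concern distinct units, because each unit has one outcome, and the lower bound relies on this. If covariates can be repeated with fresh outcomes, Step 4 gives the same bound plus $\varepsilon$ for each repetition. This is a predictable regret bound, so the conversion of Kirschner et al. (2025) applies to the example under every sequential design.

## 4 Conclusion

Prior mixing and regret bounds are closely related routes to confidence sets under sequential designs. They separate when data are missing at random. Prior mixing keeps its guarantee, whereas for finite-valued models a regret bound $B$ must in the worst case be replaced by about $n^{1/3}B^{2/3}$. Appendix B shows that a sure bound on the number of revealed outcomes is needed even for this.

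We do not know whether the exponent $\frac13$ remains sufficient for continuous-valued models or in the presence of very small probabilities, nor whether the logarithmic factor can be removed. The lower bound uses an exponentially large pool and an artificial design. It describes what the missing-at-random assumption alone can guarantee, and narrower classes of mechanisms may admit better conversions.

## Appendix A. Related Literature

**Missing at Random.** We use the "everywhere" version of the definition, in the terminology of Seaman et al. (2013). Gill and Grünwald (2008) describe the geometry of the more general class of mechanisms that coarsen at random. In query complexity, (1) is the normalization constraint in the partition bound of Jain and Klauck (2010).

**Signed Priors and Chaining.** Local priors are the pseudo-distributions of the Sherali and Adams (1990) hierarchy, and Theorem 1 is an instance of the usual duality for that hierarchy. Barron et al. (2014) use signed priors to represent normalized maximum likelihood. The vector $h$ in Lemma 2 is the prediction of Littlestone's standard optimal algorithm. Its role as a representative of a cylinder is close to the irreducibility method of Ghazi et al. (2021). Chaining for the log loss appears in Cesa-Bianchi and Lugosi (2001).

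**The Lower Bound.** Controlling a random average of low-degree polynomials, as in (7), is a technique from the refutation of random constraint satisfaction problems (Allen et al., 2015). The correction terms $|c_U|-c_Uy^U$ follow Alon et al. (2003). Property (8) is a form of list recovery, and its use was suggested by the argument of Yamakawa and Zhandry (2022). The online algorithm aggregates a growing set of experts, as in Mourtada and Maillard (2017).

## Appendix B. Designs without a Size Bound

A regret bound $B_N$ for the entire pool is always a valid threshold. Indeed, running the algorithm through all units in a fixed order defines a distribution $Q\ge e^{-B_N}p_\theta$ on $\mathcal Y^N$, and Theorem 1 applies. One might hope to use the realized number of observations instead, possibly with the inflation of Theorem 3. This fails, even if a larger record is extremely unlikely under the true parameter.

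**Proposition 6 (No Sure Size Bound).** *For every $n$, there is a logistic model with $\kappa=3$, $p_0=\frac14$ and $\Lambda_m\le2\log(m+2)+8$ for all $m$, together with an ignorable design, such that the following holds under $\theta^*=0$. With probability at least $1-e^{-n/64}-16^{-n}$, exactly $n$ outcomes are revealed and*

$$
L_D(\theta^*)-\min_\nu L_D(\nu)>n/32 .
$$

*Proof.* Use the random model of Theorem 4 with $\varepsilon=\frac12$, $N=16^n$, $M=N^6$ and $r=16$. The proof of (8) applies with $k=1$, and Step 4 gives the regret bound.

For fixed $y$, the ratios $p_{\theta_j}(y)/2^{-N}$ are independent, lie in $[0,2^n]$, and have mean one over the choice of $v_j$. By Hoeffding's inequality and a union bound, their average exceeds $1+1/N$ for some $y$ with probability at most

$$
2^N\exp\big(-2N^4/4^n\big)<\tfrac12 .
$$

Fix vectors for which this does not happen and (8) holds.

Given $y$, reveal $A_j$ with probability $2^Np_{\theta_j}(y)/\big(M(1+1/N)\big)$, which depends only on the outcomes in $A_j$. With the remaining probability, reveal the whole pool. This design is ignorable. Under $\theta^*=0$, it uses an option of the first kind with probability $1/(1+1/N)$, and conditionally on this the record has exactly the law of the reference experiment. The claim follows from (9). ∎
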